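# Phase Coexistence for Age of Information in Dense Random Access Networks with a Directional Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatiotemporal analyses of the age of information (AoI) usually treat the buffers of a large network as independent, and assign one network average AoI to each choice of parameters. We prove that no such number need exist. The model is the static Poisson bipolar network with Rayleigh fading, slotted ALOHA and last-come first-serve with replacement, with no independence assumption. We work in the dense regime, where the access and arrival probabilities are inversely proportional to the density. If the normalized load $\Lambda$ is at most 4, the mean-field AoI is asymptotically exact from every initial state. For every $\Lambda>4$, a suitable and arbitrarily weak directional bias, in either the link orientations or the access probabilities, causes a phase transition. On an open set of loads and arrival rates, and at all large densities, almost every topology then has at least two stationary regimes. The network average AoI depends forever on whether the buffers started empty or full, and we determine both values asymptotically. The main tool is a stability theorem of Toom type that tolerates the permanent defects of a Poisson topology. The exactly isotropic network with a common access probability is not settled here for $\Lambda>4$.

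**Index Terms.** Poisson bipolar network, age of information, spatially interacting queues, phase transition, multiscale analysis.

## I. Introduction

The age of information (AoI) is the time since the newest update held by a receiver was generated [1]. In a random access network, the AoI of a link depends on the buffers of all the other links. An occupied buffer causes interference, and interference keeps other buffers occupied.

For Poisson networks [2], this coupling has been bounded by auxiliary systems [3], [4], or removed by a mean-field approximation [5], [6]. Our starting point is the work of Yang, Arafa, Quek and Poor [6] on last-come first-serve with replacement (LCFS-R). They assume that the queues evolve independently. They then obtain the network average AoI from a fixed-point equation, which they describe as a contraction. They also point out that a theory of the interacting queues themselves is missing.

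The first question for such a theory is whether the parameters determine the network average AoI at all. Approximate models of ALOHA have long been known to have two operating points [7]. Sun et al. [8] found three roots of the fixed-point equation for a highly mobile Poisson network with unit buffers, at loads above 4. Multiple roots do not answer the question, because they may describe only metastability [9]. Indeed, every finite LCFS-R network has a unique stationary law. For infinite interference networks, a minimal stationary regime has been constructed on grids [10]. We know of no earlier proof that an ALOHA network on a Poisson process has two stationary regimes.

Phase transitions are classical in reversible network models [11]. In equilibrium, however, the coexistence of two densities usually requires tuning a parameter. For short-range planar systems, frozen disorder destroys it [12]. Irreversible systems can behave differently. Toom [13] proved that certain noisy cellular automata keep two phases for all small noises. Bennett and Grinstein [14] explained this by interface velocities that depend on direction; see [15] for recent work. Toom's theorem concerns transient faults, and permanent faults can defeat it [16]. A static Poisson topology contains permanent holes and clusters of every size, and its interference has unbounded range.

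### A. Approach and Summary of Results

We study the model of [6] without the mean-field approximation. We allow any law for the link orientations, and the access probability of a link may depend on its orientation. All results on the AoI concern the dense regime (4) below. The contributions are as follows.

- **A critical load (Theorem 3).** For $\Lambda\le4$, the mean-field AoI is asymptotically exact from every initial state. For every $\Lambda>4$, a suitable and arbitrarily weak bias gives two stationary regimes with different AoI on an open set of parameters. The bias may lie in the orientations, under plain slotted ALOHA. It may instead lie in the access policy, on exactly the isotropic network of [6].
- **A finite test and the two values (Theorem 2).** If finitely many iterations of an explicit integral operator give strict inequalities in enough directions, then the empty and full starts realize the smallest and largest mean-field roots. Corollary 1 gives an explicit window for three-sector deployments at high load.
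- **Stability despite permanent defects (Theorem 1).** We prove a theorem of Toom type for systems with rare permanent defects, rare transient errors and occasional local resets.

The coexistence mechanism is that of [13], [14]. The hierarchy of faults follows the method of Gács and Reif [17]. Time scales that are stretched exponentials of the length scales come from Klein [18]. Covering obstacles by polygons is familiar from bootstrap percolation [19]. The new step steers a backward chain of causes past the defects by waiting for resets.

Section II gives the model, and Section III develops the analysis. Section IV proves coexistence, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model

### A. Spatial Configuration and Physical Layer Parameters

The receivers $y_i$ form a Poisson point process of density $\lambda$ in $\mathbb R^2$. The transmitter of link $i$ is at $X_i=y_i+re_{\varphi_i}$, where $e_\varphi=(\cos\varphi,\sin\varphi)$. The *bearings* $\varphi_i$ are i.i.d. with law $\varpi$. This topology $\Phi$ is drawn once and never changes.

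The path loss exponent is $\alpha>2$. The fading is Rayleigh, independent over transmitter–receiver pairs and over slots. A packet is decoded if its signal-to-interference-plus-noise ratio exceeds $\theta>0$. With transmit power $P_{\rm tx}$ and noise power $\sigma^2$, put
$$
\beta=\frac{\theta r^\alpha\sigma^2}{P_{\rm tx}},\qquad f(x)=\frac1{1+|x|^\alpha/(\theta r^\alpha)},\qquad C_f=\int_{\mathbb R^2}f .
$$

### B. Temporal Configuration and Transmission Protocol

In each slot, each link generates a packet with probability $\xi$. The new packet replaces any packet in the unit buffer. Link $i$ is granted access with probability $p\kappa(\varphi_i)$. Here $\kappa$ is continuous and positive, with $\int\kappa\,d\varpi=1$.

Uniform $\varpi$ and $\kappa\equiv1$ give the basic model of [6]. A nonconstant $\kappa$ is a local policy in the sense of [6, Sec. IV], in which a transmitter observes only its own receiver.

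Let $\zeta_{i,t}$, $\nu_{i,t}$ and $\omega_{i,t}$ indicate an occupied buffer, granted access and an arrival. Given the set of transmitting links, the decoding events are independent, with probabilities
$$
s_{i,t}=e^{-\beta}\prod_{j\ne i}\big(1-f(X_j-y_i)\big)^{\zeta_{j,t}\nu_{j,t}} .
$$
With i.i.d. uniform variables $U_{i,t}$, the exact dynamics are therefore
$$
O_{i,t}=\nu_{i,t}\mathbf 1\{U_{i,t}\le s_{i,t}\},\qquad
\zeta_{i,t+1}=\max\{\omega_{i,t+1},\ \zeta_{i,t}(1-O_{i,t})\}. \tag{1}
$$
We call a slot with $O_{i,t}=1$ an *opportunity*. The *transition into* $t+1$ uses the variables $\nu_{\cdot,t}$, $U_{\cdot,t}$ and $\omega_{\cdot,t+1}$. Let $\mathcal F_t$ be generated by $\Phi$, the initial state and the transitions into slots up to $t$. Then
$$
\mathbb P(O_{i,t}=1\mid\mathcal F_t)=p\kappa(\varphi_i)e^{-\beta-h_{i,t}},\qquad
h_{i,t}=-\sum_{j\ne i}\zeta_{j,t}\log\big(1-p\kappa(\varphi_j)f(X_j-y_i)\big). \tag{2}
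$$

### C. Age of Information

After an opportunity, the receiver holds the newest packet generated so far. Hence, after an initial transient, the AoI $\Delta_i(t)$ is the time since the last arrival at or before the last opportunity preceding $t$. As in [6], the network average AoI is the Palm expectation
$$
\bar\Delta=\mathbb E^0\Big[\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Delta_0(t)\Big]. \tag{3}
$$
We write $\bar\Delta^-$ when all buffers are empty at time 0, and $\bar\Delta^+$ when all are full.

The *dense regime* is any sequence of parameters with $r,\alpha,\theta,\beta,\varpi,\kappa$ fixed and
$$
\lambda\to\infty,\qquad \lambda pC_f\to\Lambda\in(0,\infty),\qquad \xi/p\to b\in(0,\infty). \tag{4}
$$
We call $\Lambda$ the *load*. Constants $c,C>0$ do not depend on $\lambda$.

## III. Analysis

We first compare the network with a deterministic iteration over bounded regions of space and $O(\lambda)$ slots. We then show that the rare failures of this comparison never accumulate.

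### A. Preliminaries

**Lemma 1.** *For almost every $\Phi$, the dynamics (1) have a smallest and a largest stationary regime. The values $\bar\Delta^-$ and $\bar\Delta^+$ are the means of $\Delta_0(0)$ in these regimes, and every initial state gives $\bar\Delta^-\le\bar\Delta\le\bar\Delta^+$. In the dense regime, for the empty and full starts respectively and every $M>0$,*
$$
0\le p\bar\Delta^\mp-\lim_{t\to\infty}\mathbb E^0\min\{p\Delta_0(t),M\}\le C/M .
$$

*Proof.* See Appendix A. ∎

If $h_{i,t}$ is frozen at the value $h$, a link of bearing $\varphi$ has limiting occupation probability
$$
g(h,\varphi)=\frac{b}{b+\kappa(\varphi)e^{-\beta-h}} .
$$
This leads to the following operator on bounded functions $h:\mathbb R^2\to\mathbb R$:
$$
(\Psi h)(y)=\frac{\Lambda}{C_f}\iint f(y'+re_\varphi-y)\,\kappa(\varphi)\,g(h(y'),\varphi)\,dy'\,\varpi(d\varphi). \tag{5}
$$
It is monotone and commutes with translations. Each $\Psi h$ is uniformly continuous, with values in $(0,\Lambda)$.

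On constants, $h=\Psi(h)$ is the mean-field equation. Let $h_-$ and $h_+$ be its smallest and largest roots. The mean-field prediction for $p\bar\Delta$ at a root $h$ is
$$
\mathcal A(h)=\frac1b+e^{\beta+h}\int\frac{d\varpi}{\kappa}. \tag{6}
$$

**Definition 1.** A unit vector $e$ is *clearing at level* $h\in(0,\Lambda)$ if, for some $J\ge1$,
$$
\Psi^J\big[h\mathbf 1_{\{x\cdot e>0\}}+\Lambda\mathbf 1_{\{x\cdot e\le0\}}\big](0)<h .
$$
It is *jamming at level* $h$ if, for some $J\ge1$,
$$
\Psi^J\big[h\mathbf 1_{\{x\cdot e>0\}}\big](0)>h .
$$
A finite set of unit vectors is *spanning* if it lies in no closed half-circle.

### B. Local Dynamics

An *upper scheme* consists of $\delta\in(0,1)$ and functions $h^0,\dots,h^J$, $J\ge1$, with $h^{j+1}=\Psi h^j+\delta$. The function $h^0$ takes values in $[0,\Lambda+\delta]$, and is constant on an open half-plane and on its complement. A *lower scheme* is the same, with $h^{j+1}=\Psi h^j-\delta$.

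Fix finitely many schemes, and let $\bar J$ be their largest length $J$. Lemma 2 will choose small constants $\eta,a,\eta'$ and a large integer $m$. Put
$$
\tau_0=\Big\lceil\frac8{pb\eta}\Big\rceil+2,\quad \tau=(\bar J+1)\tau_0,\quad m_0=(\bar J+1)m,\quad R_0=\lceil\lambda\rceil .
$$

*1) Cells.* Tile the plane by squares of side $a$ centered at the points $az$, $z\in\mathbb Z^2$. A link belongs to the square of its receiver. We write $B(z,R)$ for a Euclidean ball in $\mathbb Z^2$.

Partition the bearings into finitely many arcs of length at most $a$, and discard the null arcs. A *cell* $q$ is a square together with an arc, and $\varphi_q$ is a fixed point of the arc. Let $N_z$ and $N_q$ count links, and let $\bar\zeta_q(t)$ be the fraction of occupied buffers in $q$.

A square is *below* $h$ if $\bar\zeta_q\le g(h,\varphi_q)+\eta$ in each of its cells that contains a link. It is *above* $h$ if $\bar\zeta_q\ge g(h,\varphi_q)-\eta$ in each such cell.

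*2) Defects.* Let $\bar f(x)$ be the value of $f$ at distance $(a|x|-r-2a)_+$. Put $\bar F=\sum_{x\in\mathbb Z^2}\bar f(x)<\infty$ and $L_z=\sum_{z'}\bar f(z-z')N_{z'}$.

A square is *regular* if each of its cell counts is within a factor $1\pm\eta'$ of its mean, and $L_z\le(1+\eta')\mathbb EL_z$. A site $z$ is a *defect* if $B(z,m_0)$ contains a square that is not regular.

*3) Errors.* The *noise* of cell $q$ at the transition into $t+1$ is $\bar\zeta_q(t+1)-\mathbb E[\bar\zeta_q(t+1)\mid\mathcal F_t]$ if $t+1\notin\tau\mathbb Z$. If $t+1\in\tau\mathbb Z$, it is the whole increment $\bar\zeta_q(t+1)-\bar\zeta_q(t)$.

A point $(z,t)$ is an *upward error* if some cell of a regular square in $B(z,m_0)$ has total noise above $\eta/4$ on some subinterval of $[t-\tau,t]\cap[0,\infty)$. A *downward error* is defined with total noise below $-\eta/4$.

*4) Resets.* Let $t\in\tau\mathbb Z$. The point $(z,t)$ is an *emptying reset* if every link $i$ of square $z$ has
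$$
\nu_{i,t-1}=1,\qquad U_{i,t-1}\le e^{-\beta}\prod_{j\neq i}(1-f(X_j-y_i)),\qquad \omega_{i,t}=0 .
$$
It is a *filling reset* if every such link has $\omega_{i,t}=1$. A reset empties, or fills, all buffers of the square at time $t$, whatever the previous state. Given $\Phi$, the resets of one type are independent. We write their probabilities as $e^{-W_z}$.

**Lemma 2.** *The constants can be chosen, with $a$ smaller than every $\delta$, so that the following holds for large $\lambda$ and each of the upper schemes. Suppose that:*

- *$z$ is not a defect, and $(z,t)$ is not an upward error;*
- *$\max(0,t-\tau)\le s<t$, and either $s=t-\tau$ or all buffers in $B(z,m_0)$ are empty at time $s$;*
- *every $z'\in B(z,m_0)$ with $h^0(a(z'-z))<\Lambda+\delta$ is below $h^0(a(z'-z))$ throughout $[s,t)$.*

*Then $z$ is below $h^J(0)$ at time $t$, and its links have $h_{i,t-1}\le h^J(0)$.*

*For lower schemes the same holds with "downward", "full" and "above". The third condition then applies to the squares where $h^0>0$, and the last inequality is reversed.*

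*Proof.* See Appendix B. ∎

**Lemma 3.** *Let $\mathcal D_0$ be the set of defects. Let $(\mathcal E_0,\mathcal L)$ be either the upward errors and emptying resets, or the downward errors and filling resets. For large $\lambda$ and any initial state,*
$$
\begin{aligned}
\mathbb P(A\subset\mathcal D_0)&\le e^{-\sqrt{R_0}\,|A|},\\
\mathbb P(W_z>R^6\text{ for all }z\in A)&\le e^{-\sqrt R\,|A|}\qquad(R\ge R_0),\\
\mathbb P(A'\subset\mathcal E_0\mid\Phi,\mathcal L)&\le e^{-\sqrt{R_0}\,|A'|}.
\end{aligned}\tag{7}
$$
*Here $A$ is any finite set of sites at mutual distances above $10R_0$. The set $A'$ is any finite set of points, any two of which differ by more than $10R_0$ in space or $10\tau$ in time.*

*Proof.* See Appendix C. ∎

### C. Stability in the Presence of Permanent Defects

The next result does not refer to the network. We say that a ball is *reset at time* $u$ if $(z,u)\in\mathcal L$ for all its sites $z$.

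**Definition 2.** Fix a spanning set $\mathfrak e$. A set $\mathcal B\subset\mathbb Z^2\times\mathbb Z$ is *$(R,T)$-steerable at* $(z,t)\in\mathcal B$ if for every $e\in\mathfrak e$ there is $(z',t')\in\mathcal B$ such that
$$
e\cdot(z'-z)\ge1,\qquad |z'-z|\le R,\qquad t-T\le t'<t,
$$
and $B(z,R)$ is not reset at any time in $(t',t]$.

**Theorem 1.** *Let $R_0$ be an integer, sufficiently large in terms of $\mathfrak e$, and let $\tau\le R_0^2$ be a positive integer. Consider the following random objects, and assume that they satisfy (7):*

- *an environment $\Phi$ that determines a set $\mathcal D_0\subset\mathbb Z^2$ and numbers $W_z\ge0$;*
- *a set $\mathcal L$ that, given $\Phi$, contains the points $(z,t)\in\mathbb Z^2\times\tau\mathbb Z$ independently with probabilities $e^{-W_z}$;*
- *a set $\mathcal E_0\subset\mathbb Z^2\times\mathbb Z$.*

*Let $\mathcal B_0\subset\mathbb Z^2\times\{1,2,\dots\}$ be a random set that is $(R_0,\tau)$-steerable at each of its points outside $\mathcal E_0\cup(\mathcal D_0\times\mathbb Z)$. Then*
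$$
\sup_{z,t}\mathbb P\big((z,t)\in\mathcal B_0\big)\le\exp\big(-R_0^{1/4000}\big).
$$

*Proof.* See Appendix D. ∎

### D. Network Average AoI

**Theorem 2.** *In the dense regime, the following hold.*

1. *All limit points of $p\bar\Delta^-$ and $p\bar\Delta^+$ lie in $[\mathcal A(h_-),\mathcal A(h_+)]$.*
2. *Suppose that a spanning set of directions is clearing at level $h_*$, and that $h_-$ is the only root in $[0,h_*]$. Then $p\bar\Delta^-\to\mathcal A(h_-)$.*
3. *Suppose that a spanning set of directions is jamming at level $h^*$, and that $h_+$ is the only root in $[h^*,\Lambda]$. Then $p\bar\Delta^+\to\mathcal A(h_+)$.*

*Proof.* We begin with part 2. Fix $\epsilon>0$.

*The schemes.* For each $e$ in the spanning set, take the upper scheme with $h^0=h_*$ on $\{x\cdot e>\delta\}$ and $h^0=\Lambda+\delta$ elsewhere. By dominated convergence, $h^J(0)<h_*$ when $\delta$ is small.

Clearing implies $\Psi^J(h_*)<h_*$, so the iterates of the constant $h_*$ decrease to $h_-$. The iterates of 0 increase to $h_-$. We may therefore add an upper scheme with $h^0\equiv h_*$ and $h^J\le h_-+\epsilon$. We also add a lower scheme with $h^0\equiv0$ and $h^J\ge h_--\epsilon$.

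*Steerability.* Start with empty buffers. Let $\mathcal B_0$ be the set of points $(z,t)$, $t\ge0$, at which square $z$ is not below $h_*$. It has no points at time 0.

Let $(z,t)\in\mathcal B_0$, where $z$ is not a defect and $(z,t)$ is not an upward error. Let $s$ be the larger of $t-\tau$ and the last time, up to $t$, at which all buffers in $B(z,m_0)$ were empty. Then $0\le s<t$, and $B(z,R_0)$ is not reset during $(s,t]$.

For the scheme of direction $e$, the conclusion of Lemma 2 fails, so its third hypothesis fails. This gives $(z',t')\in\mathcal B_0$ with $z'\in B(z,m_0)$, $t'\in[s,t)$ and $e\cdot(z'-z)>\delta/a\ge1$. By Lemma 3 and Theorem 1, each point belongs to $\mathcal B_0$ with probability at most $\exp(-\lambda^{1/4000})$.

*The age.* Fix $M$, and take $t>\tau+M/p+1$. A union bound over $O(\lambda)$ points shows that Lemma 2 applies at $z=0$ to both constant schemes throughout $[t-M/p,t]$, with probability tending to one uniformly in $t$. On this event, every link of square 0 has
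$$
h_--\epsilon\le h_{i,u}\le h_-+\epsilon\qquad(t-M/p\le u<t). \tag{8}
$$
By Campbell's formula and the Cauchy–Schwarz inequality, (8) also holds for the typical link with probability tending to one.

By (2), we can generate the opportunities of the typical link by comparing their conditional probabilities with i.i.d. uniform variables that are independent of its arrivals. On (8), the opportunities then lie between two Bernoulli sequences with parameters $p\kappa(\varphi_0)e^{-\beta-h_-\mp\epsilon}$.

The age is decreasing in the opportunities. With Bernoulli opportunities of parameter $\mu$, it is the sum of two geometric variables with means $1/\xi$ and $1/\mu$, minus one. Apply Lemma 1, and let $t\to\infty$, $\lambda\to\infty$, $M\to\infty$ and $\epsilon\to0$, in this order. This proves part 2.

Part 3 has the same proof with the full start, lower schemes, downward errors and filling resets. For part 1, use only the lower scheme starting from 0 and the upper scheme starting from $\Lambda+\delta$. The third hypothesis of Lemma 2 is vacuous for them, and they give (8) with upper bound $h_++\epsilon$. ∎

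## IV. Coexistence under a Directional Bias

For an odd integer $\ell\ge3$ and $0<\varepsilon<1$, consider two designs.

- **Design A (biased bearings, plain ALOHA):** $\varpi(d\varphi)=(1+\varepsilon\cos\ell\varphi)\,d\varphi/2\pi$ and $\kappa\equiv1$.
- **Design B (isotropic network, biased access):** $\varpi$ is uniform and $\kappa(\varphi)=1+\varepsilon\cos\ell\varphi$.

**Theorem 3.** *Fix $\alpha>2$, $\theta>0$, $r>0$ and $\beta\ge0$.*

1. *Let $\Lambda\le4$. For every $b$, $\varpi$ and $\kappa$, we have $h_-=h_+$. In the dense regime, $p\bar\Delta\to\mathcal A(h_-)$ from every initial state.*
2. *Let $\Lambda_0>4$ and $b_0=e^{-\beta-\Lambda_0/2}$. There are an odd $\ell\ge3$ and $\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0)$ and either design, there is a neighborhood $\mathcal N$ of $(\Lambda_0,b_0)$ such that, in the dense regime with $(\Lambda,b)\in\mathcal N$,*
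$$
\lim p\bar\Delta^-=\mathcal A(h_-)<\mathcal A(h_+)=\lim p\bar\Delta^+ .
$$
*Moreover, there is $\lambda_0<\infty$ such that, whenever $\lambda\ge\lambda_0$ and $(\lambda pC_f,\xi/p)\in\mathcal N$, we have $\bar\Delta^-<\bar\Delta^+$ and almost every topology has at least two stationary laws.*

*Proof.* For part 1, note that
$$
\Psi'(h)=\Lambda\int\kappa\, g(1-g)\,d\varpi\le1,
$$
with equality for at most one $h$. The root is therefore unique, and Theorem 2 and Lemma 1 apply.

For part 2, Appendix E shows that at $(\Lambda_0,b_0)$ there are exactly three roots, all simple, and that the hypotheses of parts 2 and 3 of Theorem 2 hold. These conditions are open in $(\Lambda,b)$. They thus hold on a compact neighborhood $\mathcal N$, which gives the limits. Theorem 2 holds along every sequence (4), so compactness gives $\lambda_0$.

The event that the two extremal stationary laws agree is a translation-invariant event of $\Phi$. It has probability 0 or 1, and probability 1 would force $\bar\Delta^-=\bar\Delta^+$. ∎

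**Remark 1.** The gap does not shrink with the bias. At $(\Lambda_0,b_0)$, the ratio $\mathcal A(h_+)/\mathcal A(h_-)$ tends to $e^{\Lambda_0v}$ as $\varepsilon\to0$, where $v>0$ solves $v=\frac12\tanh(\Lambda_0v/2)$. This ratio is about 13 at load 6 and about 46 at load 8.

**Remark 2.** Under plain ALOHA, the mean-field formulas of [6] do not involve the bearing law. They therefore cannot distinguish Design A from the isotropic network.

A strong bias gives an explicit window. Let $k(s)=C_f^{-1}\int f(s,y)\,dy$. This probability density is even, positive and strictly decreasing on $(0,\infty)$, and $k'$ is integrable.

**Corollary 1.** *Let $\kappa\equiv1$, and let $\varpi$ be uniform on three bearings $120^\circ$ apart. Put*
$$
d=\frac13\Big(\int_0^{r/2}k-\int_{r/2}^rk\Big)>0 .
$$
*Fix $x$ with $|x-\frac12|<d$, and let $b=e^{-x\Lambda}$. For all large $\Lambda$, we have $p\bar\Delta^\mp\to\mathcal A(h_\mp)$ in the dense regime. As $\Lambda\to\infty$,*
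$$
\mathcal A(h_+)/\mathcal A(h_-)\sim e^{\beta+(1-x)\Lambda}.
$$

*Proof.* Let $e$ be one of the three bearing directions. In (5) at $y=0$, the half-plane $\{y'\cdot e>0\}$ carries the share
$$
\frac13\int_r^\infty k+\frac23\int_{-r/2}^\infty k=\frac12+d
$$
of the kernel. Choose $\frac12-d<x_1<x<x_2<\frac12+d$, and put $h_*=x_1\Lambda$ and $h^*=x_2\Lambda$. Then $g(h_*)$ and $1-g(h^*)$ are exponentially small in $\Lambda$.

Hence $e$ is both clearing and jamming, with $J=1$. Also $\Psi'<1$ on $[0,h_*]$ and on $[h^*,\Lambda]$, so each interval contains one root. These roots satisfy $h_-\to0$ and $\Lambda-h_+\to0$. Apply Theorem 2. ∎

## V. Conclusion

In dense Poisson LCFS-R networks, load 4 is the exact limit up to which the parameters asymptotically determine the AoI for all arrival rates, bearing laws and access profiles. Above it, an arbitrarily weak bias can make both extreme mean-field roots permanent states of the same network.

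The proofs leave three matters open. They need a nonzero bias, so they do not decide uniqueness for the isotropic network with $\kappa\equiv1$ and $\Lambda>4$. They give a sufficient condition for coexistence but not the boundary of the coexistence region. Finally, they give no practically useful bound on $\lambda_0$.

## Appendix

### A. Proof of Lemma 1

Extend the driving variables to all $t\in\mathbb Z$. The update (1) is increasing in $\zeta$, and the opportunities are decreasing in $\zeta$.

Let $\zeta^{[s]}$ be the process started empty at time $s$. It increases as $s\to-\infty$, to a limit $\zeta^-$. Since $\sum_jf(X_j-y_i)<\infty$, the success probabilities converge. So, almost surely, do the opportunities. Thus $\zeta^-$ solves (1), and it is the smallest stationary solution. Given $\Phi$, it is a factor of an i.i.d. sequence and hence ergodic.

For $t\ge n$ we have $O^{[t-n]}_{0,t}\ge O^{[0]}_{0,t}\ge O^-_{0,t}$. The difference of the outer terms is stationary and ergodic, and its mean tends to zero as $n\to\infty$. Hence $O^{[0]}_{0,\cdot}$ and $O^-_{0,\cdot}$ differ on a set of slots of density zero. A truncated age depends on boundedly many past slots. Its time average and its expectation therefore converge to their stationary values. The full start is treated in the same way.

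After a finite time, the age is at most the stationary age $\Delta^{\rm sat}$ obtained when all other buffers are always full. Let $h^{\rm sat}$ be the corresponding exponent in (2). The geometric description of the age and the Poisson generating functional give
$$
\mathbb E^0(p\Delta^{\rm sat})^2\le C\,\mathbb E^0e^{2h^{\rm sat}}
=C\exp\Big(\lambda\iint\big[(1-p\kappa f)^{-2}-1\big]\,dx\,d\varpi\Big)\le C .
$$
This removes the truncation and gives the bound $C/M$. Monotonicity handles the other initial states. ∎

### B. Proof of Lemma 2

Take $z=0$ and an upper scheme. We use two estimates.

*From interference to buffers.* Let $q$ be a cell in $B(0,m_0)$. Suppose that its links have $h_{i,u}\le h$ during $[s',t')\subset[s,t)$, where $h\in[-1,\Lambda+1]$. The drift of $\bar\zeta_q$ is
$$
\xi(1-\bar\zeta_q)-\frac{1-\xi}{N_q}\sum_{i\in q}\zeta_{i,u}\,p\kappa(\varphi_i)e^{-\beta-h_{i,u}} .
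$$
It never exceeds $\xi$. If $a$ is small in terms of $\eta$, it is at most $-pb\eta/4$ whenever $\bar\zeta_q\ge g(h,\varphi_q)+\eta/2$.

Suppose that $\bar\zeta_q\le g(h,\varphi_q)+\eta/2$ at some time in $[s',t']$. Summing from the last such time gives
$$
\bar\zeta_q(t')\le g(h,\varphi_q)+\eta/2+\xi+\eta/4\le g(h,\varphi_q)+\eta. \tag{9}
$$
Such a time exists if the buffers of $q$ are empty at $s'$. It also exists if $t'-s'\ge\tau_0$. Otherwise, since at most one of the transitions is into $\tau\mathbb Z$, we would have $\bar\zeta_q(t')\le1-(\tau_0-1)pb\eta/4+\eta/4<0$.

*From buffers to interference.* Suppose that the squares $z''\in B(z',m)$ are regular and that each is below $h^j(az'')$. We claim that the links of $z'$ satisfy
$$
h_{i,u}\le h^{j+1}(az'). \tag{10}
$$
By (2), $h_{i,u}=(1+O(p))\,p\sum_{l\neq i}\zeta_{l,u}\kappa(\varphi_l)f(X_l-y_i)$. Bound each cell in $B(z',m)$ by its count, its occupied fraction and the supremum of $\kappa f$ on it. The result is, up to a factor $1+\eta'+o(1)$, an upper Riemann sum for $\Psi h^j(az')$ with $g+\eta$ in place of $g$.

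The function $f$ is continuous, radially decreasing and integrable. Each $h^j$ is uniformly continuous or a half-plane step. The Riemann error is therefore uniformly small when $\eta$ and $a$ are small.

By regularity, the squares outside $B(z',m)$ contribute at most
$$
Cp\lambda a^2\Big(2\eta'\bar F+\sum_{|x|>m}\bar f(x)\Big).
$$
Choosing $\eta$, then $a$, then $m$ and $\eta'$ proves (10). The same calculation gives $h_{i,u}\le\Lambda+\delta$ with no assumption on the buffers.

*Iteration.* Put $s_j=s$ if the ball is empty at time $s$, and $s_j=s+(j+1)\tau_0$ otherwise. We claim that every $z'\in B(0,(J-j)m)$ is below $h^j(az')$ during $[s_j,t)$.

For $j=0$, this follows from the hypothesis, or from (9) with $h=\Lambda+\delta$. Given the claim for $j$, estimate (10) holds in the next smaller ball during $[s_j,t)$. Then (9) gives the claim for $j+1$, including at time $t$. Since $s_{J-1}<t$ and $s_J\le t$, both conclusions follow.

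For a lower scheme, reverse the inequalities. The drift is always at least $-p\max\kappa$, and the trivial bound is $h_{i,u}\ge0$. Omitting a link's own term changes the lower Riemann sum by $O(p)$. ∎

### C. Proof of Lemma 3

We use the following observation twice. If each site of $A$ fails for one of two reasons, then at least half of the sites fail for the same reason. There are at most $2^{|A|+1}$ choices of that subset and that reason.

*Defects.* The variable $\bar F^{-1}\sum_{z\in A}L_z$ is a weighted sum of the independent Poisson variables $N_{z'}$. Its weights lie in $[0,1]$ and sum to $|A|$. The Chernoff bound gives, for $x>1$,
$$
\mathbb P(L_z>x\,\mathbb EL_z\text{ for all }z\in A)\le e^{-\lambda a^2(x\log x-x+1)|A|}. \tag{11}
$$
Cell counts in distinct squares are independent, and each is irregular with probability at most $e^{-c\lambda}$. A union bound over the positions of the irregular squares gives the first line of (7).

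*Reset probabilities.* Suppose that $L_z\le R\,\mathbb EL_z$, and that no receiver in $z$ is within $e^{-R}$ of another link's transmitter. Then $N_z\le L_z\le CR^2$, and $-\log(1-f)\le CRf$ at all relevant distances. For either type of reset,
$$
W_z\le CN_z(\log R+RL_z)\le R^6 .
$$
A close pair occurs with probability at most $C\lambda^2e^{-2R}\le e^{-R}$, independently for the sites of $A$. Together with (11) at $x=R$, this gives the second line.

*Errors.* Fix $\Phi$, a transition into $t+1\notin\tau\mathbb Z$, and a set $\mathcal Q$ of cells in distinct regular squares. Put $Y=\sum_{q\in\mathcal Q}N_q\bar\zeta_q(t+1)$. We first show that, for $|\vartheta|\le c$,
$$
\mathbb E\big[e^{\vartheta(Y-\mathbb E[Y\mid\mathcal F_t])}\mid\mathcal F_t\big]\le e^{C\vartheta^2|\mathcal Q|}. \tag{12}
$$

Let $Z_q=\sum_{i\in q}\zeta_{i,t}\nu_{i,t}s_{i,t}$, and let $f_0$ be the value of $f$ at distance $r+2a$. If $l$ links of $q$ transmit, then
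$$
Z_q\le l(1-f_0)^{l-1}\le1/f_0 .
$$
Given the access variables, the buffers change independently. The expected number of changes in $q$ is at most $\xi N_q+Z_q\le C$. The fluctuation of $Y$ around its mean given the access variables thus contributes at most $e^{C\vartheta^2|\mathcal Q|}$.

That mean is a constant minus $(1-\xi)\sum_qZ_q$. Write $z_q$ and $z_j$ for the squares of cell $q$ and link $j$. Changing $\nu_{j,t}$ changes the mean by at most
$$
d_j=f_0^{-1}\sum_{q\in\mathcal Q}\bar f(z_q-z_j)\le\bar F/f_0 .
$$
Reveal the access variables one at a time. Each martingale difference is a centered Bernoulli variable times a predictable factor bounded by $d_j$. The logarithm of the exponential moment is therefore at most
$$
C\vartheta^2p\sum_jd_j^2\le C\vartheta^2p\sum_{q\in\mathcal Q}L_{z_q}\le C\vartheta^2|\mathcal Q| .
$$
This proves (12). Conditioning on $\mathcal L$ does not affect these transitions.

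Now take a transition into $\tau\mathbb Z$, and condition on the emptying resets. The driving variables of distinct squares remain independent. In a reset square, no cell count increases. In any other regular square, the increase is at most the number of arrivals, which has a bounded exponential moment. Conditioning on the absence of a reset at most doubles that moment. So this transition contributes at most $C^{|\mathcal Q|}$. For downward errors and filling resets, use access grants in place of arrivals.

For each point of $A'$, choose the cell and interval that witness its error. There are at most $(C\tau^2)^{|A'|}$ choices. Cells whose intervals overlap lie in distinct squares. Since $N_q\ge c\lambda$, Markov's inequality bounds the probability in (7) by
$$
\big(C\tau^2e^{C\vartheta^2\tau-c\vartheta\lambda}\big)^{|A'|}.
$$
As $\tau=O(\lambda)$, a small fixed $\vartheta>0$ makes this at most $e^{-c\lambda|A'|}$. ∎

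### D. Proof of Theorem 1

We construct sets $\mathcal B_0\supset\mathcal B_1\supset\cdots$ that are steerable on growing scales, outside ever rarer faults. Throughout, $R_0$ is large.

**1) Walks among obstacles.** Let $\gamma(x)=\max_{e\in\mathfrak e}e\cdot x$. This function is subadditive, and $c|x|\le\gamma(x)\le|x|$ because $\mathfrak e$ is spanning. Fix a step length $R\ge R_0$. The *polygon* $(y,d)$ is the set $\{x:\gamma(x-y)\le d\}$. Its *core* is the polygon $(y,d-R)$.

Given at most $n$ points, called *centers*, place a polygon with $d=11R$ at each. If $(y,d)$ and $(y',d')$ share a point $x$, replace them by $(y+y'-x,\,d+d')$. By subadditivity, the new polygon contains both, and its core contains both cores.

We end with disjoint polygons, each containing a center. Their cores cover the balls of radius $10R$ around the centers, and
$$
\sum(\text{diameter}+2R)\le w:=nR^2 .
$$

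Fix $e\in\mathfrak e$ and a base site $x$. The *height* of $z$ is $e\cdot(z-x)$. A *walk* has steps of length at most $R$, and each step that starts outside the polygons gains height at least 1. Walks have the following properties.

- **(W1)** *The height never falls more than $w$ below an earlier value.* Any height crossed downward is within $R$ of a height attained by a polygon. These heights have total length at most $w$.
- **(W2)** *Suppose the heights stay in an interval of length $H\ge w$. Then at most $H$ consecutive steps start outside the polygons, and the walk stays within $nHR^2$ of its start.* The first claim is immediate. For the second, skip from the first visit of each polygon to its last visit. This leaves at most $n+1$ runs, so the displacement is at most $(n+1)HR+w$.
- **(W3)** *For $\rho\ge R$, the interval $[1,n\rho R]$ contains an interval of length $R$ at distance more than $2\rho$ from the height of every center.* The excluded heights form at most $n$ intervals of length $4\rho$. We call the interval obtained a *band*. A walk cannot jump over it.

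In a steerable set, we may choose the direction of each backward step. The *evasive rule* chooses $e$ outside the polygons. At a site $z$ in the polygon $(y,d)$, it chooses an $e'\in\mathfrak e$ with $e'\cdot(z-y)=\gamma(z-y)$.

- **(W4)** *A walk that starts outside the cores and follows the evasive rule never enters a core.* A core can be entered only from its own polygon, and there the rule increases $\gamma(z-y)$.

**2) The hierarchy.** Put $R_{k+1}=R_k^{640}$ and $T_k=\exp(R_k^{1/32})$. At stage $k$, write $R=R_k$, $T=T_k$, and
$$
n=R^{21},\qquad \rho=R^{25},\qquad R'=R^{71},\qquad T'=R'T .
$$
Thus $T_{k+1}=\exp(R^{20})$. Let $S$ be a multiple of $\tau$ in $[R'^6T,2R'^6T]$. Write $Q(z,t;R,T)=B(z,R)\times[t-T,t+T]$. Points are *$k$-separated* if any two differ by more than $10R_k$ in space or $10T_k$ in time. For sites, only the spatial condition applies.

We define $k$-defects, $k$-errors and $k$-droughts, collectively called *$k$-faults*. A defect is present at all times. At level 0 these sets are $\mathcal D_0$, $\mathcal E_0$ and $\emptyset$.

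A site $x$ is a *$(k+1)$-defect* if $B(x,R_{k+1})$ contains $R$ $k$-separated $k$-defects, or if $W_z>R^6$ somewhere in $B(x,2R_{k+1})$. For any other $x$, choose by a fixed rule a maximal $k$-separated set of $k$-defects in $B(x,R_{k+1})$. We call its points the *defect centers* of $x$.

A *window* is an interval $[s,s+(R+5)S]$ with $s\in2(R+5)S\mathbb Z$. Its *marked times* are $s+jS$ for $0\le j\le R+5$. A window is *favorable* for $x$ if both of the following hold:

- the ball of radius $R^5$ around every defect center is reset at every marked time;
- $B(x,R_{k+1})$ contains no $k$-drought during the window.

A set is *crowded near* $(x,t)$ if it has at least $n/2$ $k$-separated points in some box $Q(z,u;2R',2T')$ with $(z,u)\in Q(x,t;R_{k+1},T_{k+1})$. When $x$ is not a $(k+1)$-defect, we define:

- $(x,t)$ is a *$(k+1)$-drought* if the $k$-droughts are crowded near it, or if $[t-T_{k+1},t]$ contains fewer than $n$ favorable windows.
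- Otherwise, $(x,t)$ is a *$(k+1)$-error* if the $k$-errors are crowded near it, or if each of the earliest $n$ of those windows contains a $k$-error in $B(x,R_{k+1})$.

Let $\mathcal B'$ consist of the points $(z,t)\in\mathcal B_k$ with no $k$-fault in $Q(z,t;\rho,\rho T)$. Let $\mathcal B_{k+1}$ consist of the points of $\mathcal B'$ with no $k$-defect within distance $R'^3$.

We prove by induction that *$\mathcal B_k$ is $(R_k,T_k)$-steerable at each of its points that is not a $k$-fault*. This holds for $k=0$. Assume it for $k$.

**3) Passing errors and droughts.** *Let $(x,t)\in\mathcal B'$. Suppose that $Q(x,t;2R',2T')$ contains no $k$-defect, and that its $k$-faults are covered by $n$ boxes $Q(\cdot\,;10R,10T)$. Then $\mathcal B'$ is $(R',T')$-steerable at $(x,t)$.*

Fix $e$. Build polygons from the spatial centers of the boxes, so that $w=R^{23}$. Take a band in $[1,R^{47}]$, and put $H=2R^{47}$. The interval $[t-T',t]$ contains a gap of length $(H+2)T$ that meets the time range of none of the boxes.

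Walk backward from $(x,t)$ in $\mathcal B_k$, and stop on entering the band. The directions are chosen as follows.

- If the start is in a core, use $e$ until the walk leaves that core. This takes at most $w$ steps and does not end in another core. These steps meet no fault, because $(x,t)\in\mathcal B'$.
- Then use the evasive rule. By (W4), it meets no fault.
- Once the time lies in the gap, use only $e$. The band is reached within $H$ further steps, all inside the gap.

By (W1) and (W2), every initial piece of the walk stays in $B(x,2R^{70})$. No other faults are therefore relevant, and every step exists.

The endpoint has height at least 1. It is more than $2\rho$ from all the centers, so it belongs to $\mathcal B'$. A reset of $B(x,R')$ during the walk would violate Definition 2 at one of its steps. This proves the claim.

**4) Passing defects.** Let $(x,t)\in\mathcal B_{k+1}$ not be a $(k+1)$-fault, and fix $e$. There is a favorable window $[s,s+(R+5)S]\subset[t-T_{k+1},t]$ with no $k$-error in $B(x,R_{k+1})$.

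From the at most $R$ defect centers, build *coarse* polygons with step length $R'$ and *fine* polygons with step length $R$. Their values of $w$ are $RR'^2\le R'^3$ and $R^3$. By (W3), there is a band of length $R'$ in $[1,R'^5]$ whose sites are more than $2R'^3$ from all the defect centers. We again stop on entering the band.

*Coarse walk.* The site $x$ is outside the coarse polygons. Follow the evasive rule in $\mathcal B'$, using the moves of step 3. Those moves are available for two reasons. By (W4), the walk stays more than $10R'$ from the defect centers. Also, neither errors nor droughts are crowded, so maximal separated subsets provide the $n$ covering boxes.

By (W1) and (W2), the heights lie in $[-R'^3,R'^5]$ and the walk stays within $R'^8/2$ of $x$. If it enters the band, its endpoint is in $\mathcal B_{k+1}$. Otherwise, continue until the time first falls to $s+(R+4)S$ or below.

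*Fine walk.* The current site is outside the fine polygons. From it, follow the evasive rule for those polygons in $\mathcal B_k$. During the window this walk meets no $k$-fault. Its heights lie in $[-2R'^3,R'^5]$, and it moves at most $R'^8/2$.

We claim that it enters the band no later than the step that passes below time $s+2S$. Suppose not. For $j=R+3,\dots,2$, let $z^{(j)}$ be the last site of the walk whose time is at least $s+jS$.

The step from $z^{(j)}$ crosses that marked time, so $B(z^{(j)},R)$ is not reset then. The window is favorable, so $z^{(j)}$ is more than $R^5-R$ from every defect center. Hence it is more than $R^5-R-R^3$ from every fine polygon.

More than $2R'^5$ steps separate $z^{(j)}$ from $z^{(j+1)}$, or from the start of the fine walk when $j=R+3$. By (W2), the walk visits a fine polygon during these steps. Consider the last polygon visited. More than $3R^3$ steps lead from it to $z^{(j)}$, and all but the first gain height at least 1.

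Thus $z^{(j)}$ is more than $R^3$ higher than every point of that polygon. By (W1), the walk never returns to it. In this way we obtain $R+2$ distinct polygons, although there are at most $R$. This contradiction proves the claim.

The endpoint has time in $[s+S,s+(R+4)S]$ and lies in the band. It therefore belongs to $\mathcal B_{k+1}$. Both walks stay in $B(x,R'^8)$, and $R'^8=R^{568}$. The condition on resets is inherited from the individual steps. This completes the induction.

**5) Faults are rare.** Put $\delta_k=\exp(-R_k^{1/2000})$. We prove the following by induction, for finite $k$-separated sets $A$.

- (a) $\mathbb P(A\text{ consists of }k\text{-defects})\le\delta_k^{|A|}$.
- (b) Given $\Phi$, the event that $(x,t)$ is a $k$-drought has probability at most $T_k^{-2}$. It is decreasing in $\mathcal L$ and depends only on $\mathcal L\cap Q(x,t;3R_k,3T_k)$.
- (c) $\mathbb P(A\text{ consists of }k\text{-errors}\mid\Phi,\mathcal L)\le T_k^{-2|A|}$.

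For $k=0$ these follow from (7). For the induction, note that witnesses for distinct $(k+1)$-separated faults are $k$-separated from each other.

For (a), at least half of the sites of $A$ are defects for the same reason. A union bound over the witnesses gives
$$
2^{|A|+1}\max\big\{(CR_{k+1}^2\delta_k)^R,\ CR_{k+1}^2e^{-\sqrt R}\big\}^{|A|/2}\le e^{-R^{1/3}|A|}\le\delta_{k+1}^{|A|}.
$$

For (b) and (c), give each witness point the weight $T^{-2}$. The total weight of all sets that can witness crowding near $(x,t)$ is at most
$$
CR_{k+1}^2T_{k+1}\big(CR'^2T'T^{-2}\big)^{n/2}\le T_{k+1}^2e^{-n/2}\le T_{k+1}^{-3}. \tag{13}
$$
The total weight of the single points of $B(x,R_{k+1})$ during one window is at most
$$
CR_{k+1}^2RS\,T^{-2}\le e^{-1}. \tag{14}
$$
Given $\Phi$ and $\mathcal L$, the favorable windows are fixed. The witnesses for a $(k+1)$-error thus have total weight at most $T_{k+1}^{-3}+e^{-n}\le T_{k+1}^{-2}$. A union bound, with one witness set for each point of $A$, proves (c).

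In (b), monotonicity and locality are inherited from level $k$. Separated $k$-droughts are independent given $\Phi$, so (13) bounds the probability that they are crowded.

The resets required in one window have probability at least
$$
\exp\big(-(R+6)R(2R^5+1)^2R^6\big)\ge e^{-R^{19}} .
$$
Both requirements for a favorable window are increasing in $\mathcal L$. By Harris's inequality [20], increasing events of independent variables are positively correlated. With (14), a window is therefore favorable with probability at least $e^{-R^{19}}/2$.

Distinct windows are independent, and $[t-T_{k+1},t]$ contains at least $\exp(R^{20}/2)$ of them. Split them into $n$ groups of nearly equal size. The probability that some group has no favorable window is at most $n\exp(-e^{R^{20}/4})\le T_{k+1}^{-3}$. This proves (b).

**6) Conclusion.** Suppose $(z,t)\in\mathcal B_k$. If $B(z,tR_k)\times[0,t]$ contained no $k$-fault, then at most $t$ backward steps would reach a point of $\mathcal B_0$ at a nonpositive time. Hence
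$$
\mathbb P((z,t)\in\mathcal B_k)\le Ct^3R_k^2(\delta_k+T_k^{-2})\to0\qquad(k\to\infty).
$$
A point of $\mathcal B_0$ is therefore almost surely removed at some stage. By the definition of $\mathcal B_{k+1}$,
$$
\mathbb P((z,t)\in\mathcal B_0)\le C\sum_{k\ge0}\big(R_{k+1}^2\delta_k+R_{k+1}^3T_k^{-1}\big)\le\exp\big(-R_0^{1/4000}\big).\qquad∎
$$

### E. Completion of the Proof of Theorem 3

Write $\Lambda=\Lambda_0$ and $b=b_0$. Put $G(y)=\frac12\tanh(\Lambda y/2)$. Since $\Lambda>4$, it has a positive fixed point $v$, with $G'(0)>1>G'(v)$.

On planar profiles $h(x)=P(x\cdot e_\psi)$, the operator (5) becomes
$$
(\Psi P)(s)=\Lambda\int\kappa(\varphi)\,\big[k*g(P,\varphi)\big]\big(s-r\cos(\varphi-\psi)\big)\,\varpi(d\varphi). \tag{15}
$$
We write $\Psi_\varepsilon$ for this operator in either design. Let $K$ be the convolution of $k$ with the law of $r\cos\varphi$ for uniform $\varphi$. Then $K$ is an even positive density with $K'\in L^1$.

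**1) The unbiased front.** We need an odd nondecreasing function $V$ with
$$
V=G(K*V),\qquad V(\pm\infty)=\pm v. \tag{16}
$$
This is the instanton of Kac models [21]. We include a proof that covers our heavy-tailed kernel.

By Schauder's theorem, there is an odd nondecreasing $V_L$ that solves the equation on $[-L,L]$ and equals $\pm v$ outside. Let $s_L=\sup\{s:V_L(s)\le v/2\}$. Suppose that $s_L\to\infty$ along a subsequence.

By Helly's theorem, $V_L(s_L+\cdot)$ has a subsequential limit $\tilde V\ge0$, with $\tilde V\ge v/2$ on $(0,\infty)$. On $(-\infty,0)$ it satisfies $\tilde V=G(K*\tilde V)\le v/2$. By concavity, $\tilde V\ge c_1K*\tilde V>0$ there, for some $c_1>1$.

Convolution with $K$, restricted to a long interval in $(-\infty,0)$, has a top eigenvalue $c_2>1/c_1$ and a nonnegative eigenfunction $\phi$. Then $\int\phi\tilde V\ge c_1c_2\int\phi\tilde V$, a contradiction. So $s_L$ is bounded, and a subsequential limit of $V_L$ satisfies (16).

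Put $D=\frac14-V^2\ge\frac14-v^2>0$. Differentiating (16) gives
$$
V'=\Lambda D\,(K*V')>0. \tag{17}
$$
The profiles $P_\pm=\Lambda/2\pm\Lambda K*V$ are fixed points of $\Psi_0$, and $g(P_\pm)=\frac12\pm V$.

**2) Choice of the bias.** We first show that $V$ is analytic. With $Y=K*V$, we have
$$
\|Y^{(j+1)}\|_\infty\le\|K'\|_1\|(G\circ Y)^{(j)}\|_\infty,\qquad\|G^{(j)}\|_\infty\le C^{j+1}j!\,.
$$
By Faà di Bruno's formula and induction, the derivatives of $Y$ are bounded by the derivatives at 0 of the analytic solution of $y'=\|K'\|_1C/(1-Cy)$, $y(0)=0$. Consequently $\|V^{(j)}\|_\infty\le C_1^{j+1}j!$.

It follows that
$$
\Gamma(x)=\int V'(s)\,(k*V)(s-x)\,ds
$$
is real analytic on $\mathbb R$. It is also odd, bounded and strictly decreasing. Put
$$
\hat\Gamma_\ell=\int_0^{2\pi}\Gamma(r\cos\varphi)\cos\ell\varphi\,\frac{d\varphi}{2\pi}.
$$
The even coefficients vanish. If all odd coefficients with $\ell\ge3$ vanished too, then $\Gamma$ would be linear on $[-r,r]$ and hence on $\mathbb R$, which is impossible.

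Fix an odd $\ell\ge3$ with $\hat\Gamma_\ell\ne0$. The angles $\psi$ with $\hat\Gamma_\ell\cos\ell\psi=|\hat\Gamma_\ell|$ give $\ell$ equally spaced directions, which form a spanning set. By symmetry, (15) is the same operator for all of them.

**3) Strict barriers.** Let $\chi\in C[-\infty,\infty]$, and put $\mathcal M\chi=\Lambda K*(D\chi)$. Taylor's formula gives, uniformly on $\mathbb R$,
$$
\Psi_\varepsilon(P_\pm+\varepsilon\chi)=P_\pm+\varepsilon(\mathcal M\chi+E_\pm)+O(\varepsilon^2),
$$
$$
E_\pm(s)=\Lambda\int\cos\ell\varphi\;\big[k*(\tfrac12\pm V)^j\big]\big(s-r\cos(\varphi-\psi)\big)\frac{d\varphi}{2\pi}.
$$
Here $j=1$ in Design A. In Design B we have $j=2$, because $\partial_\kappa(\kappa g)=g^2$.

In both cases the odd part of $(\frac12\pm V)^j$ is $\pm V$. The even part contributes nothing when integrated against $V'$, since $V'$ is even and $\ell$ is odd. Therefore
$$
\int V'E_\pm=\pm\Lambda|\hat\Gamma_\ell| . \tag{18}
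$$

We claim that *if $E\in C[-\infty,\infty]$ and $\int V'E>0$, then $E+\mathcal M\chi-\chi>0$ on $[-\infty,\infty]$ for some $\chi$.*

Suppose not. Hahn–Banach separation from the open positive cone gives a nonzero finite positive measure $\mu$ with $\mu(E)\le0$ and $\mu(\mathcal M\chi)=\mu(\chi)$ for all $\chi$. Since $\Lambda D(\pm\infty)=G'(v)<1$, it has no mass at $\pm\infty$. It thus has a density satisfying $\mu=\Lambda D(K*\mu)$.

Scale $\mu$ so that $\int\mu=\int V'$, and put $\mu_1=(\mu-V')_+$. Then $\mu_1\le\Lambda D(K*\mu_1)$. By (17), both sides have the same integral against $V'/D$, so they are equal. As $K>0$, the function $\mu_1$ is either zero or everywhere positive. The scaling excludes the second case. Hence $\mu=V'$, contradicting $\mu(E)\le0$. This proves the claim.

By (18), the claim applies to $E_+$ and to $-E_-$. For each small $\varepsilon$, we obtain $\Pi_\pm=P_\pm+O(\varepsilon)$ in $C[-\infty,\infty]$ and $c_0>0$ with
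$$
\Psi_\varepsilon\Pi_-\le\Pi_--c_0,\qquad \Psi_\varepsilon\Pi_+\ge\Pi_++c_0. \tag{19}
$$
Replace $\Pi_-(s)$ by $\inf_{s'\le s}\Pi_-(s')$, and $\Pi_+(s)$ by $\sup_{s'\le s}\Pi_+(s')$. This preserves (19), because $\Psi_\varepsilon$ is monotone and commutes with translations. Now $\Pi_-$ is nonincreasing and $\Pi_+$ is nondecreasing.

**4) Clearing and jamming.** At $\varepsilon=0$, the mean-field roots are $\Lambda/2$ and $\Lambda/2\pm\Lambda v$, all simple. For small $\varepsilon$ there are therefore exactly three roots, simple and close to these.

Put $h_*=\Pi_-(+\infty)-c_0/4$. By (19) at $\pm\infty$, the level $h_*$ lies between the first two roots, and $\Pi_-(-\infty)>h_+$.

Let $h^0$ equal $h_*$ on $(0,\infty)$ and $\Lambda$ elsewhere. Choose $J$ with $\Psi_\varepsilon^J(\Lambda)<\Pi_-(-\infty)$. The profile $\Psi_\varepsilon^Jh^0$ is bounded by $\Psi_\varepsilon^J(\Lambda)$. Its limit at $+\infty$ is $\Psi_\varepsilon^J(h_*)<\Pi_-(+\infty)$. It therefore lies below some translate $\Pi_-(\cdot-x_0)$.

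By uniform continuity, there is $\delta>0$ with $\Pi_--c_0\le\Pi_-(\cdot+\delta)-c_0/2$. Iterating (19) gives
$$
\Psi_\varepsilon^{J+j}h^0(0)\le\Pi_-(j\delta-x_0)-c_0/2<h_*
$$
for large $j$. So each of the $\ell$ directions is clearing at level $h_*$.

For jamming, put $h^*=\Pi_+(+\infty)+c_0/4$. This level lies between the last two roots, and $\Pi_+(-\infty)<h_-$. The same argument, with the inequalities reversed and 0 in place of $\Lambda$, shows that each of the $\ell$ directions is jamming at level $h^*$. ∎
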